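# Continual Classification Beyond L1 and L2: The Sparsity–Horizon Trade-off of Centered Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Continual learning methods often penalize the change in each weight from one task to the next. In high-dimensional continual logistic regression, an L2 penalty on this change benefits from the number of tasks $T$, while an L1 penalty benefits from a teacher with only a fraction $s$ of nonzero entries. We ask whether a penalty of some other shape can multiply the two gains, and prove that none can. Over all even convex coordinatewise penalties, allowed to change at every task, the optimal excess risk is of order $s\log(1+1/(sT))$. An elastic-net schedule attains this order at all horizons simultaneously. For a fixed penalty and $T=s^{-\beta}$ with $0<\beta<1$, we also find the exact leading constant, which is given by the Ingster–Donoho–Jin boundary from sparse signal detection. L1 is an optimal penalty exactly when $\beta\le1/3$, and adding a Huber term restores optimality beyond that point. Finally, we show that the long-horizon rate of L1 is exactly $1/\log T$, and that the underlying state evolution always has a unique solution.

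## 1 Introduction

A continual learner sees tasks one after another and cannot return to earlier data. A standard way to retain what it has learned is to penalize movement away from the previous solution (Kirkpatrick et al., 2017). We call a regularizer *centered* if it has the form
$$\sum_{j=1}^d g(w_j-w_{t-1,j}).$$

Karpel, Evron, Meir and Soudry (2026), henceforth KEMS, analyze two centered regularizers in continual logistic regression. With $g(x)=\lambda x^2$, the excess risk is of order $\log T/T$, and their experiments show no gain from sparsity. With $g(x)=\lambda|x|$, it is of order $s\log(1/s)$ at a fixed horizon, but decreases only polylogarithmically in $T$. They then turn to homogeneous regularizers. They prove a floor of order $s$ for that whole class, and attain it with their sign weighted L1 regularizer (SW-L1).

For the centered class, only the two examples are understood. Their strengths are complementary, so one might hope that an intermediate shape, or a schedule that moves from L1 to L2, gives a risk near $s/T$. We therefore ask: **what is the best centered regularizer, and can it benefit from sparsity and from the horizon at once?**

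Our contributions are:

- We prove that the state evolution of KEMS has a unique solution for every centered regularizer. This removes their standing assumption for this class.
- For penalties that may change between tasks:
  - We prove a lower bound of order $s\log(1+1/(sT))$ for every schedule and every horizon.
  - We match it with an elastic-net schedule that does not need to know $T$.
- For a penalty that is fixed across tasks:
  - We find the optimal risk, including its constant, when $T=s^{-\beta}$ and $0<\beta<1$. L1 stops being optimal at $\beta=1/3$.
  - We close the gap between the bounds $1/\log^2T$ and $1/\log T$ that KEMS obtain for L1.

## 2 Setting: Continual Logistic Regression with Centered Penalties

**Statistical data model.** We use the model of KEMS. Let $\phi(u)=\log(1+e^u)$ and $\pi_\rho(u)=\rho+(1-2\rho)\phi'(u)$, where $\rho\in[0,\frac12)$. The entries of the teacher $\mathbf w_\star\in\mathbb R^d$ are independent copies of
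$$W^\star\sim(1-s)\delta_0+s\,\mathcal N(0,\nu^2/s),\qquad \nu>0.$$
A coordinate is *null* if its teacher entry is zero, and *active* otherwise. Each task has $n$ fresh samples, with $\mathbf x\sim\mathcal N(\mathbf 0,d^{-1}\mathbf I)$ and $y\sim\mathrm{Ber}(\pi_\rho(\mathbf x^\top\mathbf w_\star))$.

**Studied algorithm.** Let $\mathcal G$ be the set of even convex functions $g:\mathbb R\to[0,\infty)$ with $g(0)=0$ and $g\not\equiv0$. Given $g_1,\dots,g_T\in\mathcal G$, the learner starts from $\mathbf w_0=\mathbf 0$ and computes
$$\mathbf w_t\in\arg\min_{\mathbf w}\ \frac1n\sum_{i=1}^n\Big[\phi(\mathbf x_{t,i}^\top\mathbf w)-y_{t,i}\mathbf x_{t,i}^\top\mathbf w\Big]+\frac1d\sum_{j=1}^dg_t(w_j-w_{t-1,j}).$$
The penalties are deterministic and may be tuned to all problem parameters.

**Loss metric.** Let $\mathcal L$ be the logistic loss on a fresh sample. We first take $n,d\to\infty$ with $n/d\to\delta>0$, and write $\mathcal R_T$ for the limit in probability of $\mathcal L(\mathbf w_T)-\inf\mathcal L$. Any limit in $s$ or $T$ is taken afterwards.

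**Notation.** Positive constants $c,C,s_0$ depend only on $(\nu,\rho,\delta)$, and $c,C$ may change between occurrences. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. We write $Z$ for a standard Gaussian and $\varphi$ for its density. Put
$$h(R)=\mathbb E\phi''(RZ),\qquad\theta_\star=(1-2\rho)h(\nu).$$
For $R>0$ we have $h'(R)<0$ and $(Rh(R))'=\mathbb E[Z^2\phi''(RZ)]>0$. Also $Rh(R)\uparrow\varphi(0)$ as $R\to\infty$. Let $r\in(0,1]$ solve $rh(r\nu)=\theta_\star$, and put $m=r\nu$. In the limit, the best predictor is $r\mathbf w_\star$.

## 3 Analysis of Penalty Schedules

### 3.1 High-Dimensional Characterization

Let $W_0=0$, and let $Z_1,Z_2,\dots$ be independent standard Gaussians, independent of $W^\star$. Put $G_\gamma(x)=\phi'(\mathrm{prox}_{\gamma\phi}(x))$. At task $t$, the *state evolution* asks for $W_t\in L^2$ and positive scalars $(\gamma_t,h_t,\theta_t,\sigma_t)$ such that
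$$\theta_tW^\star+\sigma_tZ_t-h_tW_t\in\partial g_t(W_t-W_{t-1}),\tag{1}$$
$$\begin{aligned}h_t&=\mathbb E[\omega\,G_{\gamma_t}'(X)],&\theta_t&=2\mathbb E[\pi_\rho'(V)G_{\gamma_t}(X)],\\ \delta\sigma_t^2&=\mathbb E[\omega\,G_{\gamma_t}(X)^2],&\delta\gamma_t\sigma_t&=\langle Z_t,W_t\rangle.\end{aligned}\tag{2}$$
Here $(V,X)$ is a centered Gaussian pair with the same second moments as $(W^\star,W_t)$, and $\omega=2(1-\pi_\rho(V))$. This is the six-equation system of KEMS. Our $h_t$ is their $1/(\sigma_t\tau_t)$, and our $\sigma_t$ is their $r_t/\sqrt\delta$.

We use the following result as a black box.

> **KEMS, Theorem 1.** If (1)–(2) has a unique solution at each $t\le T$, then the empirical law of $(w_{\star,j},w_{T,j})_{j\le d}$ converges in probability, in 2-Wasserstein distance, to the law of $(W^\star,W_T)$.

That theorem is established one task at a time, conditionally on the past, so the penalty may vary with $t$. It requires a continuous Moreau envelope of at most quadratic growth, which every $g\in\mathcal G$ has. KEMS assume existence and uniqueness of the solution. We prove both in Appendix A.

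**Proposition 1 (The state evolution is well posed).** For every schedule in $\mathcal G$, the system (1)–(2) has exactly one solution at each task.

### 3.2 No Centered Regularizer Multiplies the Two Gains

**Theorem 2 (Optimal rate over all schedules).** For all $s\le s_0$ and all $T\ge1$,
$$c\,s\log\Big(1+\frac1{sT}\Big)\le\inf_{g_1,\dots,g_T\in\mathcal G}\mathcal R_T\le C\,s\log\Big(1+\frac1{sT}\Big).$$
For a suitable $\mu_\star=\mu_\star(\nu,\rho,\delta)>0$, the upper bound holds at every $T$ for the schedule
$$g_t(x)=\lambda_t|x|+\frac{\mu_\star(t-1)}2x^2,\qquad\lambda_t^2=\frac4\delta\Big(\log\frac1{st}\Big)_+.\tag{3}$$

The proof is in Appendix C.

**A plateau of length $1/s$.** No centered regularizer brings the risk below order $s$ during the first $1/s$ tasks. After that, the optimal rate is $1/T$, and sparsity no longer appears in it. By contrast, L1 on the pooled data has risk $O(s\log(1/s)/T)$, by Lemma 3 of KEMS applied to one task of aspect ratio $\delta T$.

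**Comparison with SW-L1.** SW-L1 has risk of order $s$ for every $T\ge2$ (KEMS, Theorem 7 and Lemma 8). It therefore beats *every* centered schedule when $2\le T\ll1/s$, by a factor of order at least $\log(1/(sT))$. When $T\gg1/s$, the schedule (3) beats SW-L1 by a factor of order $sT$.

**Why the gains conflict.** A centered penalty cannot distinguish a null coordinate from an active coordinate that is close to its target. Any update that corrects the latter also injects noise into the former. The main step of the proof shows that this noise cannot be removed later, unless the final risk is at least of order $1/T$.

## 4 Analysis of Fixed Penalties

We now take $g_1=\dots=g_T=g$, as in KEMS, and write $\mathcal R_T(g)$ for the risk.

### 4.1 The Optimal Penalty: A Phase Transition at $T=s^{-1/3}$

The two curvatures of the loss at its minimizer, and the variance of the residual there, are
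$$h_\perp=h(m),\qquad h_\parallel=\mathbb E[Z^2\phi''(mZ)],\qquad v=2\mathbb E\big[(1-\pi_\rho(\nu Z))\phi'(mZ)^2\big].$$
Define
$$K=\frac v{2\delta}\Big(\frac{1-2/\pi}{h_\perp}+\frac{2/\pi}{h_\parallel}\Big),\qquad\Gamma_1(\beta)=2\big(\sqrt{1+\beta}-\sqrt\beta\big)^2,$$
$$\Gamma(\beta)=\begin{cases}\Gamma_1(\beta),&0<\beta\le1/3,\\1-\beta,&1/3\le\beta<1.\end{cases}$$

**Theorem 3 (Exact optimal risk).** Let $s\to0$ and $\log T/\log(1/s)\to\beta\in(0,1)$. Then
$$\frac{\inf_{g\in\mathcal G}\mathcal R_T(g)}{s\log(1/s)}\to K\,\Gamma(\beta),\qquad\frac{\inf_{\lambda>0}\mathcal R_T(\lambda|\cdot|)}{s\log(1/s)}\to K\,\Gamma_1(\beta).$$
For $\beta>1/3$, the first limit is attained asymptotically by the sum of an L1 penalty and a Huber penalty.

The proof and the explicit tuning are in Appendix D.

**When is L1 the right shape?** We have
$$\Gamma_1(\beta)-(1-\beta)=\big(\sqrt{1+\beta}-2\sqrt\beta\big)^2.$$
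Hence L1 is asymptotically optimal in $\mathcal G$ exactly when $\beta\le1/3$, and its ratio to the optimum diverges as $\beta\to1$. L1 makes rare, undamped updates. Past the transition, it is better to lower the threshold and damp each update by the factor $s^{(3\beta-1)/2}$.

**Connection to sparse detection.** Suppose that a fraction $s$ of $T/s$ unit-variance Gaussian observations may have mean $x$, while the rest have mean zero. The shift becomes detectable at $x^2=\Gamma(\beta)\log(1/s)$ (Ingster, 1997; Donoho and Jin, 2004). The penalty faces a similar test. It must respond to the $T$ noisy gradients of a misplaced active coordinate, while ignoring the roughly $T/s$ gradients of the null coordinates that accompany it.

### 4.2 The Exact Long-Horizon Rate of L1

**Theorem 4 (L1 decays as $1/\log T$).** For each $s\le s_0$, there is $T_0$ such that
$$\mathcal R_T(\lambda|\cdot|)\ge\frac{c\,s}{\log T}\qquad\text{for all }T\ge T_0\text{ and }\lambda>0.$$

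The proof is in Appendix E. Lemma 4 of KEMS gives a choice of $\lambda$ with risk $O(1/\log T)$. Thus the optimal L1 risk at fixed $s$ is $\Theta(1/\log T)$.

## 5 Related Work & Discussion

**Continual regularization.** KEMS is the closest work, and supplies our model and the high-dimensional limit. That limit builds on Salehi et al. (2019). In continual regression, Karpel, Moroshko et al. (2026) optimize the strength of a fixed L2 penalty. Levinstein et al. (2025) show the benefit of increasing that strength, an idea we use in (3). Those works tune penalties of a given shape, whereas we optimize over the shape.

**Sparse transfer and streaming.** L1 and elastic-net (Zou and Hastie, 2005) penalties on the change from a source model have been analyzed for a single transfer step (Takada and Fujisawa, 2020; Tomo, 2024). Agarwal et al. (2012) and Guo et al. (2026) attain pooled sparse rates sequentially. Their methods shrink toward the origin and carry additional state, so they lie outside the centered class.

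**Lower bounds for classes of estimators.** Bellec (2018) and Celentano and Montanari (2022) prove single-task lower bounds for general convex penalties. The tension between noise on null coordinates and bias on large coordinates is already present in Bellec's noise barrier and large signal bias. We determine how this tension evolves over many tasks. Our truncated second-moment estimate follows the detection literature cited in Section 4.1.

**Solvability of state equations.** Proposition 1 uses the Hilbert-space method of Bellec and Koriyama (2023) and Koriyama and Bellec (2025). They treat regularized linear models and unregularized single-index models, respectively.

**Open directions.** Our exact constant covers fixed penalties with $0<\beta<1$. For schedules we determine only the order. For $T\gg1/s$, we do not know whether every fixed penalty must lose a logarithmic factor relative to $1/T$. Bounds at finite $d$, and penalties that couple coordinates, also remain open.

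---

# Supplementary Materials: Proofs

Throughout, $U=rW^\star$, $\hat U=W^\star/\nu$ and $S=\operatorname{sign}(W^\star)$. Thus $|S|$ is the indicator of an active coordinate.

## A Proof of Proposition 1

Fix $t$ and $W_{t-1}\in L^2$. Let $Z',Z''$ be independent standard Gaussians, $V=\nu Z'$ and $y\sim\mathrm{Ber}(\pi_\rho(V))$. For $u\in L^2(Z',Z'',y)$, $W\in L^2(W^\star,W_{t-1},Z_t)$ and $\tau\in\mathbb R$, put
$$X=\langle\hat U,W\rangle Z'+\tau Z'',\qquad W^\perp=W-\langle\hat U,W\rangle\hat U.$$
Consider the convex program
$$\min\ \mathbb E[\phi(u)-yu]+\mathbb Eg_t(W-W_{t-1})\quad\text{s.t.}\quad\|u-X\|\le\frac{\langle Z_t,W\rangle}{\sqrt\delta},\quad\|W^\perp\|\le\tau.$$
Taking $W=W_{t-1}+\operatorname{sign}Z_t$, $\tau$ large and $u=X$ gives a strictly feasible point with finite objective.

*A minimizer exists.* Since $g_t$ grows at least linearly, $\mathbb E|W|$ is bounded along a minimizing sequence. Truncating $\hat U$ and $Z_t$ then gives, for each $\varepsilon>0$,
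$$|\langle\hat U,W\rangle|+|\langle Z_t,W\rangle|\le\varepsilon\|W\|+O_\varepsilon(1).$$
Also $\|W\|\le\tau+|\langle\hat U,W\rangle|$. If $\tau\to\infty$ along a subsequence, both inner products are $o(\tau)$, so $u/\tau\to Z''$. The objective then diverges, because $\phi(u)-yu\ge(1-y)u_+$. Hence the sequence is bounded, and weak lower semicontinuity gives a minimizer.

*Minimizers solve the system.* By Slater's condition, a feasible point is optimal exactly when there are multipliers $\varrho,k\ge0$ satisfying complementary slackness and
$$\phi'(u)-y=-\varrho e,\qquad k=\langle\phi'(u)-y,Z''\rangle,$$
$$\varrho Z_t/\sqrt\delta-\langle\phi'(u)-y,Z'\rangle\hat U-ke'\in\partial g_t(W-W_{t-1}).\tag{4}$$
Here $e$ is a subgradient of the norm at $u-X$, and $e'$ is a subgradient of $W\mapsto\|W^\perp\|$.

Since $\phi'(u)\ne y$, we have $\varrho>0$. With $\gamma=\|u-X\|/\varrho$, we get $u+\gamma(\phi'(u)-y)=X$. So $\phi'(u)-y$ equals $G_\gamma(X)$ when $y=0$, and $-G_\gamma(-X)$ when $y=1$. Define $h_t,\theta_t>0$ by the first line of (2). Symmetry and Gaussian integration by parts give
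$$k=\tau h_t,\qquad\langle\phi'(u)-y,Z'\rangle=h_t\langle\hat U,W\rangle-\nu\theta_t.$$

If $\tau=0$, then $k=0$ and $W$ does not depend on $Z_t$, so (4) fails for large $Z_t$. Thus $\tau>0$. It follows that $k>0$, $\|W^\perp\|=\tau$ and $ke'=h_tW^\perp$. Now (4) is (1) with $\sigma_t=\varrho/\sqrt\delta$.

By (1), $W$ is nondecreasing and nonconstant in $Z_t$, so $\langle Z_t,W\rangle>0$. Complementary slackness gives $\gamma\varrho=\langle Z_t,W\rangle/\sqrt\delta>0$, and hence $\|e\|=1$. These two identities are the second line of (2).

*Uniqueness.* Reversing these steps turns any solution of (1)–(2) into a minimizer. The objective is strictly convex in $u$, so all solutions share the same $u$. Since $u-X$ is bounded, the variables $X$ of two solutions differ by a bounded centered Gaussian, and so coincide. This determines $\gamma_t$, then $(h_t,\theta_t,\sigma_t)$, and finally $W_t$. ∎

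## B Auxiliary Lemmas

**The risk.** By Section 3.1 and Gaussian integration by parts, $\mathcal R_T=\mathcal L(W_T)-\mathcal L(U)$, where
$$\mathcal L(W)=\mathbb E\phi(\|W\|Z)-\theta_\star\langle W^\star,W\rangle,\qquad\nabla\mathcal L(W)=h(\|W\|)W-\theta_\star W^\star.$$
The Hessian has eigenvalues $h(\|W\|)$ and $\mathbb E[Z^2\phi''(\|W\|Z)]$, both in $(0,\frac14]$. So $\mathcal L$ is strongly convex on bounded sets, and
$$c\min\{1,\|W_T-U\|^2\}\le\mathcal R_T\le\tfrac18\|W_T-U\|^2.\tag{5}$$

**The recursion.** Put $a_t=\theta_t/h_t$, $b_t=\sigma_t/h_t$ and $\psi_t=\mathrm{prox}_{g_t/h_t}$. Then (1) reads
$$W_t=W_{t-1}+\psi_t(Y_t-W_{t-1}),\qquad Y_t=a_tW^\star+b_tZ_t.$$
The map $\psi_t$ is odd, nondecreasing and 1-Lipschitz. Hence $w+\psi_t(y-w)$ is nondecreasing in both $w$ and $y$. A null coordinate follows
$$N_t=N_{t-1}+\psi_t(b_tZ_t-N_{t-1}),\qquad N_0=0,$$
and this process is independent of $W^\star$. We also write
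$$R_t=\|W_t\|,\quad\bar a_t=\max_{u\le t}a_u,\quad\epsilon_t=\frac{\|\psi_t(b_tZ)\|}{b_t},\quad D_t^2=\sum_{u\le t}\epsilon_u^2.$$
Thus $D_t^2$ measures the total noise injected up to task $t$. The last equation of (2) becomes
$$p_t:=\mathbb E\psi_t'(Y_t-W_{t-1})=\delta\gamma_th_t.$$

**Gaussian estimates.** A change of measure and Cauchy–Schwarz give
$$\mathbb E|f(Z+x)|\le\|f(Z)\|e^{x^2/2},\qquad|\mathbb Ef(Z+x)-\mathbb Ef(Z)|\le\|f(Z)\|\sqrt{e^{x^2}-1}.\tag{6}$$
For $z\ge0$ we also use the standard bounds
$$\mathbb E(|Z|-z)_+^2\le\min\{1,2/z^2\}\,\mathbb P(|Z|>z),\qquad\mathbb P(|Z|>z)\le e^{-z^2/2}.\tag{7}$$

Finally, let $\mathcal B(W)=\mathbb E[\omega\phi'(X)^2]=\mathbb E(y-\phi'(X))^2$, where $(V,X)$ is the Gaussian pair associated with $(W^\star,W)$. This functional is Lipschitz on $L^2$, and $\mathcal B(U)=v$.

**Lemma 5 (Coefficients).** We have $h_t\le\frac14$, $\theta_t\le\theta_\star$, $\sigma_t\le\delta^{-1/2}\le b_t$, and
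$$|h_t-h(R_t)|+|\theta_t-\theta_\star|+|\delta\sigma_t^2-\mathcal B(W_t)|\le C\gamma_t.\tag{8}$$
Moreover, there is $c_0>0$ such that $p_t\le c_0$ and $h_tR_t\le\theta_\star\nu+c_0$ together imply $h_t\ge c_0$.

*Proof.* Write $\gamma=\gamma_t$, $R=R_t$, $G=G_\gamma$ and $P=\mathrm{prox}_{\gamma\phi}(x)$. From $P+\gamma\phi'(P)=x$ we get $x-\gamma\le P\le x$ and
$$G'(x)=\frac1{\gamma+1/\phi''(P)}\le\min\{\tfrac14,G(x)\}.$$
By symmetry, $\mathbb E\omega=1$, $\mathbb E[\omega\phi''(X)]=h(R)$ and $2\mathbb E[\pi_\rho'(V)\phi'(X)]=\theta_\star$. These facts give (8) and the three upper bounds. Also $h_t\le\mathbb E[\omega G(X)]\le\sqrt\delta\sigma_t$, which gives $b_t\ge\delta^{-1/2}$.

For the last claim, let $f(z)=\varphi(z)\mathbb E[\omega\mid X=Rz]$. This function is nonnegative and $C$-Lipschitz, with $f(0)=\varphi(0)$. Moreover, $G$ is the distribution function of $\zeta+\gamma\phi'(\zeta)$, where $\zeta$ is standard logistic. Therefore
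$$h_tR=\mathbb Ef\Big(\frac{\zeta+\gamma\phi'(\zeta)}R\Big)\ge\varphi(0)-\frac{C(1+\gamma)}R.$$
Since $\theta_\star\nu<\varphi(0)$, the hypothesis with $c_0$ small forces $R\le C(1+\gamma)$.

For $0\le x\le(1+\gamma)/2$, we have $-\log(1+\gamma)\le P\le\frac12$. Hence $\phi''(P)\ge1/(3\gamma+6)$ and $G'(x)\ge1/(4\gamma+6)$. It follows that
$$h_t\ge\frac1{4\gamma+6}\int_0^{(1+\gamma)/(2R)}f(z)\,dz\ge\frac c{1+\gamma}.$$
This says $h_t+p_t/\delta\ge c$, which proves the claim for small $c_0$. ∎

**Lemma 6 (Coupling with a null coordinate).** We can write $W_t=N_t+A_tW^\star$ with a random $A_t\in[0,\bar a_t]$. Moreover,
$$\|N_t\|^2\le\|N_{t-1}\|^2+b_t^2\epsilon_t^2,\qquad p_t\le s+\epsilon_t+\delta\|N_{t-1}\|^2.$$

*Proof.* Set $A_0=0$. The arguments of $\psi_t$ in the two recursions differ by $(a_t-A_{t-1})W^\star$. Its difference quotients lie in $[0,1]$, so $A_t$ can be taken between $A_{t-1}$ and $a_t$.

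Let $M(w)=\mathbb E\psi_t(b_tZ+w)$ and $Q(w)=\mathbb E\psi_t(b_tZ+w)^2$. The function $\psi_t(1-\psi_t')$ is odd and nonnegative on $(0,\infty)$, so $Q'\le2M$ on $[0,\infty)$. As $M$ is odd and nondecreasing, $Q(w)\le Q(0)+2wM(w)$ for all $w$. Thus
$$\mathbb E[N_t^2\mid N_{t-1}=w]=w^2-2wM(w)+Q(w)\le w^2+b_t^2\epsilon_t^2.$$

Finally, $p_t\le s+\mathbb EM'(N_{t-1})$. The function $M'$ is even, and its second derivative is bounded by $\mathbb E|Z^2-1|/b_t^2\le2\delta$. Also $M'(0)=\mathbb E[Z\psi_t(b_tZ)]/b_t\le\epsilon_t$. Taylor's theorem gives the bound on $p_t$. ∎

**Lemma 7 (Stability).** There is $c_1>0$ such that, if $s+D_T\le c_1$, then for all $t\le T$,
$$h_t\ge c_0,\quad\sigma_t\ge c,\quad a_t,b_t,R_t\le C,\quad\|N_t\|\le CD_t,\quad\gamma_t\le Cp_t\le C(s+\epsilon_t+D_t^2).$$
In addition,
$$\bar a_T\le r+C\big(D_T+\max_{t\le T}p_t\big).\tag{9}$$

*Proof.* Suppose that $t$ is the first task with $h_t<c_0$. Lemma 6 gives $\|N_{t-1}\|\le D_t/(c_0\sqrt\delta)$, so $p_t\le c_0$ if $c_1$ is small. Since $h_t$ is the smallest value so far, $\bar a_t\le\theta_\star/h_t$ and $\|N_t\|\le D_t/(h_t\sqrt\delta)$. From $R_t\le\nu\bar a_t+\|N_t\|$ we get $h_tR_t\le\theta_\star\nu+c_0$, contradicting Lemma 5. Hence $h_t\ge c_0$ throughout. The rest of the first display follows from Lemmas 5 and 6.

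Now choose $t$ with $a_t=\bar a_T$. Since $h$ is decreasing and Lipschitz, (8) gives
$$\bar a_Th(\nu\bar a_T)\le a_th(R_t)+CD_T\le\theta_\star+C(p_t+D_T).$$
The map $a\mapsto ah(\nu a)$ equals $\theta_\star$ at $r$, and its derivative is bounded below on bounded intervals. This proves (9). ∎

**Lemma 8 (Injected noise is not forgotten).** There is $c_2>0$ such that $s\le\frac12$ and $T\mathcal R_T\le c_2$ imply $D_T^2\le C\mathcal R_T$.

*Proof.* Let $\tilde\psi_t$ be $\psi_t$ clipped to $[-\frac12,\frac12]$. Put $\tilde\epsilon_t=\|\tilde\psi_t(b_tZ)\|$ and $F_t=\mathbb E\min\{N_t^2,1\}$. We claim that
$$F_t\ge\tfrac12\tilde\epsilon_t^2,\qquad F_t\ge(1-C\tilde\epsilon_t)F_{t-1}+\tilde\epsilon_t^2.\tag{10}$$
Condition on $N_{t-1}=w$, where $w\ge0$ by symmetry. Monotonicity gives $N_t\ge\psi_t(b_tZ_t)$. Restricting to $Z_t>0$ proves the first inequality.

For the second, let $\bar w=\min\{w,1\}$ and $\Delta=\tilde\psi_t(b_tZ_t-\bar w)$. Then
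$$|\mathbb E\Delta|\le C\bar w\tilde\epsilon_t,\qquad\mathbb E|\Delta|\le C\tilde\epsilon_t,\qquad\mathbb E\Delta^2\ge\tilde\epsilon_t^2.$$
The first two bounds follow from (6) and $b_t\ge\delta^{-1/2}$. The third holds because $\tilde\psi_t^2$ is even and nondecreasing on $[0,\infty)$.

If $w\le\frac12$, then $\min\{N_t^2,1\}\ge(w+\Delta)^2$. If $w>\frac12$, then $N_t\ge\bar w+\psi_t(b_tZ_t-\bar w)$, which gives $\min\{N_t^2,1\}\ge\bar w^2-2|\Delta|$. In both cases the conditional mean is at least $(1-C\tilde\epsilon_t)\bar w^2+\tilde\epsilon_t^2$. In the second case this uses $\bar w>\frac12\ge\tilde\epsilon_t$. This proves (10).

By (5), $F_T\le2\|W_T-U\|^2\le C\mathcal R_T$, so $TF_T$ is small. We now argue backwards in time. Suppose that $F_u\le2F_T$ for all $u\in[t,T]$. By (10), each such $\tilde\epsilon_u$ is small, and therefore $F_{u-1}\le2F_u\le4F_T$. Young's inequality in (10) gives
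$$F_u\ge F_{u-1}+\tfrac12\tilde\epsilon_u^2-CF_T^2.$$
Summing over $u\in[t,T]$ yields
$$F_{t-1}+\tfrac12\sum_{u=t}^T\tilde\epsilon_u^2\le F_T+CTF_T^2\le2F_T.$$
The induction continues to $t=1$, and gives $\sum_t\tilde\epsilon_t^2\le4F_T$.

It remains to remove the clipping. Let $y_0$ be the first point at which $\psi_t$ reaches $\frac12$. Then $|\psi_t(y)|\le|\tilde\psi_t(y)|+(|y|-y_0)_+$ and $\mathbb P(b_t|Z|>y_0)\le4\tilde\epsilon_t^2$. By (7), $\epsilon_t\le(\sqrt\delta+2)\tilde\epsilon_t$. ∎

**Lemma 9 (Barriers).** For any function $B$ of $W^\star$,
$$\begin{aligned}(W_t-B)_+&\le\big((W_{t-1}-B)_++\psi_t(Y_t-B)\big)_+,\\(B-W_t)_+&\le\big((B-W_{t-1})_+-\psi_t(Y_t-B)\big)_+.\end{aligned}\tag{11}$$
Consequently, $\mathcal R_T\ge csx^2$ whenever $0<x\le m/(5\sqrt s)$ and
$$\bar a_T\le r+\frac{x\sqrt s}{4\nu},\qquad\mathbb P\Big(\sum_{t\le T}\psi_t(x+b_tZ_t)_+\le\frac x4\Big)\ge\frac12.\tag{12}$$

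*Proof.* Monotonicity gives $W_t\le\max\{W_{t-1},B\}+\psi_t(Y_t-B)$. This is the first line of (11), and the second is its reflection.

Take $B=\max\{\bar a_T,r\}W^\star-x$. The event $x/r\le W^\star\le\nu/\sqrt s$ has probability at least $s/4$. On it, $B\ge0$ and $Y_t-B\le x+b_tZ_t$. If the independent event in (12) also occurs, then (11) gives $W_T\le B+x/4\le U-x/2$. Hence $\|W_T-U\|^2\ge sx^2/32$, and (5) applies. ∎

Let $\mu_\star>0$ be a strong convexity modulus of $\mathcal L$ on a ball containing $U$ and the ball of radius $C$ from Lemma 7. Put $e_t=\|S(W_t-U)\|^2$.

**Lemma 10 (Active error).** Suppose that $s+D_t\le c_1$, and that $g_t$ is the sum of $\frac\mu2x^2$, with $\mu\ge0$, and a convex $\lambda$-Lipschitz function. Then
$$(\mu+\mu_\star)e_t\le\mu e_{t-1}+C\big(s(1+\lambda^2)+D_t^2\big).$$

*Proof.* By (1) and (8),
$$\mu(W_t-W_{t-1})=-\nabla\mathcal L(W_t)+\sigma_tZ_t-\zeta_t+\Xi_t,\qquad|\zeta_t|\le\lambda,\quad\|\Xi_t\|\le C\gamma_t.\tag{13}$$
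Take the inner product with $|S|(W_t-U)$. The left side is at least $\frac\mu2(e_t-e_{t-1})$. For the gradient term,
$$\langle|S|(W_t-U),\nabla\mathcal L(W_t)\rangle\ge\langle W_t-U,\nabla\mathcal L(W_t)\rangle-\|N_t\|^2\ge\mu_\star e_t-CD_t^2.$$
The remaining terms contribute at most $C\sqrt{e_t}\,\big(\sqrt s(1+\lambda)+D_t\big)$. Young's inequality completes the proof. ∎

## C Proof of Theorem 2

**Lower bound.** Let $\Lambda=\log(e+1/(sT))$, so that
$$s\log(1+1/(sT))\le\min\{s\Lambda,1/T\}.$$
Suppose that $\mathcal R_T\le\eta\min\{s\Lambda,1/T\}$ for a small constant $\eta$. Then
$$T\mathcal R_T\le\eta\min\{sT\Lambda,1\}\le C\eta e^{-\Lambda/2}.$$
Lemma 8 gives $D_T^2\le C\mathcal R_T$, so Lemma 7 applies.

Set $x^2=\Lambda/(2\delta)$, which satisfies $x\le m/(5\sqrt s)$ for small $s$. By (9),
$$\bar a_T-r\le Cs+C\sqrt{\eta s\Lambda}.$$
By (6) and Cauchy–Schwarz,
$$\sum_{t\le T}\mathbb E\psi_t(x+b_tZ)_+\le Ce^{\Lambda/4}\sqrt TD_T\le C\sqrt\eta.$$
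For small $\eta$ and $s_0$, these bounds and Markov's inequality verify (12). Lemma 9 gives $\mathcal R_T\ge cs\Lambda$, a contradiction once $\eta<c$.

**Upper bound.** Use the schedule (3) and put $\mu_t=\mu_\star(t-1)$. Then $\psi_t$ is soft thresholding at $\lambda_t/h_t$, multiplied by $h_t/(h_t+\mu_t)$. Lemma 5 and (7) give
$$\epsilon_t\le\frac{e^{-\delta\lambda_t^2/4}}{1+4\mu_t}\le C\min\{s,1/t\}.$$
Thus $D_T^2\le Cs$ for every $T$, and Lemma 7 applies. Lemma 10 gives
$$te_t\le(t-1)e_{t-1}+Cs(1+\lambda_t^2).$$
Sum this inequality and use $\sum_{t\le T}\log(T/t)\le T$. For $T\le1/s$, we obtain
$$\|W_T-U\|^2\le e_T+\|N_T\|^2\le Cs\Big(1+\log\frac1{sT}\Big).\tag{14}$$

For $t>1/s$, we have $\lambda_t=0$ and $\gamma_t\le1/(\delta\mu_t)\le C/t$. Put $f_t=\|W_t-U\|^2$, which is bounded by $C$. Take the inner product of (13) with $W_t-U$. The noise term equals $\sigma_t\langle Z_t,W_t\rangle=\delta\sigma_t^2\gamma_t\le\gamma_t$, so
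$$\tfrac{\mu_t}2(f_t-f_{t-1})\le-\mu_\star f_t+C/t.$$
Equivalently, $t(t+1)f_t\le(t-1)tf_{t-1}+C$. Starting from (14) at $t=\lfloor1/s\rfloor$ gives $f_T\le C/T$. Together with (5) and (14), this proves the upper bound. ∎

## D Proof of Theorem 3

In this appendix $s\to0$, $L=\log(1/s)$ and $T=s^{-\beta+o(1)}$. The penalty is fixed across tasks but may depend on $s$. Set
$$\sigma_\star=\sqrt{v/\delta},\qquad b_\star=\sigma_\star/h_\perp,\qquad\kappa=1-h_\parallel/h_\perp\in(0,1),\qquad q=\langle S,\hat U\rangle=\sqrt{2s/\pi}.$$
The Hessian of $\mathcal L$ at $U$ is $H=h_\perp(I-\kappa\,\hat U\otimes\hat U)$. Direct computation gives
$$\sigma_\star H^{-1}S=b_\star\Big(S+\frac{\kappa q}{1-\kappa}\hat U\Big),\qquad\tfrac12\sigma_\star^2\langle S,H^{-1}S\rangle=Ks.\tag{15}$$

The function $\Psi(R)=\nu\theta_\star/h(R)$ is strictly increasing, with $\Psi(m)=m$ and $\Psi'(m)=\kappa$. Under the hypothesis of Lemma 7, (8) gives
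$$\nu a_t=\Psi(R_t)+O(p_t).\tag{16}$$
We write $o_2$ for a random variable of norm $o(\sqrt{sL})$.

### D.1 Lower bounds

We first show that the gradient noise cannot be much smaller during training than at the optimum.

**Lemma 11.** If $\|W\|\le m$, then $\mathcal B(W)\ge v$.

*Proof.* We have $\mathcal B(W)=\frac12-2\mathbb E[\pi_\rho(V)\phi'(X)]+\mathbb E\phi'(X)^2$. At fixed $\|W\|$, this is smallest for the comonotone coupling $X=aV$, where $a=\|W\|/\nu\le r$. Put
$$\Delta(u)=\pi_\rho(u)-\phi'(au)=\tfrac12\tanh(u/2)\Big[1-2\rho-\frac{\tanh(au/2)}{\tanh(u/2)}\Big].$$
Since $a\le1$, the ratio is nondecreasing in $|u|$. So there is $u_0\in[0,\infty]$ such that $u\Delta(u)$ is nonnegative for $|u|<u_0$ and nonpositive for $|u|>u_0$. For $0<a\le r$, it follows that
$$-\tfrac12\tfrac d{da}\mathcal B(aW^\star)=\mathbb E[\phi''(aV)V\Delta(V)]\ge\phi''(au_0)\,\nu^2\big(\theta_\star-ah(a\nu)\big)\ge0.$$
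Hence $\mathcal B(aW^\star)\ge\mathcal B(U)=v$. ∎

Write $\bar a=\bar a_T$, and call a task $t$ *good* if $a_t\ge\bar a-s^{1/4}$.

**Lemma 12.** Suppose that $\mathcal R_T=O(sL)$. Then $D_T^2=O(sL)$ and $\bar a\to r$. Uniformly over good tasks,
$$h_t\to h_\perp,\qquad\sigma_t\to\sigma_\star,\qquad\epsilon_t^2\le s^{1+\beta-o(1)}.$$

*Proof.* Since $T\mathcal R_T\to0$, Lemma 8 gives $D_T^2=O(sL)$. Lemma 7 then gives $\max_tp_t\to0$. By (5) and (16), $a_T\to r$, so (9) gives $\bar a\to r$. Thus $R_t\le m+o(1)$ for all $t$. Lemma 11 and (8) imply that $\sigma_t\ge\sigma_\star-o(1)$ for all $t$.

For good $t$, (16) gives $R_t\to m$. Since $0\le A_t\le\bar a$,
$$\|(\bar a-A_t)W^\star\|^2\le\nu^2\bar a^2-\|A_tW^\star\|^2\to0.$$
So $\|W_t-U\|\to0$, and (8) gives the limits of $h_t$ and $\sigma_t$.

Some task $u$ has $\epsilon_u^2\le D_T^2/T\le s^{1+\beta-o(1)}$. We compare a good task $t$ with this one. For $y\ge0$, the number $\psi_t(y/h_t)$ solves $y\in h_t\Delta+\partial g(\Delta)$. When $h_t$ increases, $\Delta$ cannot increase and $h_t\Delta$ cannot decrease. As $h_t,h_u\in[c_0,\frac14]$, we get $\psi_t(y/h_t)\le C\psi_u(y/h_u)$.

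Moreover, $\sigma_t\le(1+o(1))\sigma_u$. On $|y|\le3\sigma_t\sqrt L$, the density of $\sigma_tZ$ is therefore at most $s^{-o(1)}$ times that of $\sigma_uZ$. The remaining values of $y$ contribute $O(s^4)$ to $\epsilon_t^2$. Hence $\epsilon_t^2\le s^{-o(1)}\epsilon_u^2+O(s^4)$. ∎

For fixed $\xi>0$, put $x=\sqrt{\xi L}$ and $I_t=\psi_t(b_\star x+b_tZ_t)$. Call $\xi$ *slow* if
$$T\max_{t\text{ good}}\mathbb E(I_t)_+\to0.$$

**Lemma 13 (A slow level forces bias).** If $\mathcal R_T=O(sL)$ and $\xi$ is slow, then
$$S(U-W_T)\ge x\sigma_\star\,S\cdot H^{-1}S-o_2,\qquad\mathcal R_T\ge(K\xi-o(1))sL.$$

*Proof.* By symmetry, condition on $W^\star>0$. With conditional probability $1-o(1)$, we have $W^\star\ge s^{-3/8}$. On this event, $B=\bar aW^\star-b_\star x$ is positive.

At good tasks, $\psi_t(Y_t-B)\le I_t$. At all other tasks, $Y_t-B\le b_\star x-s^{-1/8}+b_tZ_t$, whose positive part has mean $o(1/T)$. By (11), with conditional probability $1-o(1)$, we have $W_t\le B+1$ for all $t$. On the complement we use $A_t\le\bar a$. Since $\|SN_t\|=\sqrt s\|N_t\|$, we obtain, uniformly in $t$,
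$$0\le A_t|W^\star|\le\bar a|W^\star|-b_\star x|S|+o_2.\tag{17}$$
Taking norms, and using $R_t^2\le\|SW_t\|^2+O(sL)$, gives
$$R_t\le\nu\bar a-b_\star xq+o(\sqrt{sL}).$$

Choose $t$ with $a_t=\bar a$. This task is good, so Lemmas 7 and 12 give $p_t=o(\sqrt s)$. By (16),
$$\nu(\bar a-r)\le(\kappa+o(1))\big[\nu(\bar a-r)-b_\star xq\big]+o(\sqrt{sL}).$$
Hence $\nu(r-\bar a)\ge\frac\kappa{1-\kappa}b_\star xq-o(\sqrt{sL})$. Inserting this into (17) at $t=T$ and using (15) proves the first claim.

Put $E=U-W_T$. The first claim gives $\langle S,E\rangle\ge(1-o(1))x\sigma_\star\langle S,H^{-1}S\rangle$. Taylor expansion and Cauchy–Schwarz now yield
$$\mathcal R_T=(\tfrac12+o(1))\langle E,HE\rangle\ge(\tfrac12-o(1))\frac{\langle S,E\rangle^2}{\langle S,H^{-1}S\rangle}\ge(K\xi-o(1))sL.\qquad∎$$

**Proof of the lower bounds in Theorem 3.** By passing to subsequences, we may assume that $\mathcal R_T=O(sL)$. It suffices to find slow levels arbitrarily close to the claimed values. For good $t$, put $x'=b_\star x/b_t=(1+o(1))x$.

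*Any penalty, $\beta\ge1/3$.* By (6) and Lemma 12,
$$T\,\mathbb E(I_t)_+\le CT\epsilon_te^{x'^2/2}\le s^{(1-\beta-\xi)/2-o(1)}.$$
So every $\xi<1-\beta$ is slow.

*Any penalty, $\beta<1/3$.* Let $z=\sqrt{2(1+\beta)L}$. For $\xi$ slightly below $\Gamma_1(\beta)$, we have $x'<z<2x'$. Split the expectation according to whether $Z+x'\le z$, and change measure in that part:
$$\mathbb E(I_t)_+\le C\epsilon_t\Big(\mathbb E\big[e^{2x'Z-x'^2};Z\le z\big]\Big)^{1/2}+C\,\mathbb E[Z+x';Z+x'>z].$$
The first expectation on the right equals $e^{x'^2}\mathbb P(Z\le z-2x')$, which is at most $e^{z^2/2-(z-x')^2}$. Also $\epsilon_t\le s^{-o(1)}e^{-z^2/4}$. Both terms are therefore at most $s^{-o(1)}e^{-(z-x)^2/2}$. This is $o(1/T)$, because $\xi<\Gamma_1(\beta)$.

*The L1 penalty.* Here $\epsilon_t^2=\mathbb E(|Z|-\lambda/\sigma_t)_+^2$, so Lemma 12 forces $\lambda/\sigma_t\ge(1-o(1))z$, with $z$ as above. Again $\mathbb E(I_t)_+\le s^{-o(1)}e^{-(z-x)^2/2}$. Thus every $\xi<\Gamma_1(\beta)$ is slow, for all $\beta\in(0,1)$. ∎

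### D.2 Upper bounds

Define $g\in\mathcal G$ by $g'(w)=\min\{\lambda+\mu w,\bar\lambda\}$ for $w>0$, where
$$\lambda=\sigma_\star\sqrt{2\ell L},\qquad\mu=s^{-k}-1,\qquad\bar\lambda=\sigma_\star\sqrt{6L}.$$
This is an L1 penalty plus a Huber penalty. For $k=0$, it is pure L1.

**Lemma 14 (Exact risk of L1 plus Huber).** Suppose that $0\le k<\beta$ and $\max\{0,1+\beta-2k\}<\ell<3$. Suppose also that
$$\sqrt{\xi_c}:=\sqrt{2\ell}-\sqrt{2(\beta-k)}\in\big(0,\sqrt6-\sqrt{2\beta}\big).$$
Then $U-W_T=\sqrt{\xi_cL}\,\sigma_\star H^{-1}S+o_2$, and $\mathcal R_T=(K\xi_c+o(1))sL$.

*Proof.* For $y\ge0$,
$$\psi_t(y)=\max\Big\{\frac{(h_ty-\lambda)_+}{h_t+\mu},\ \frac{h_ty-\bar\lambda}{h_t}\Big\}.\tag{18}$$

*Step 1: the iterates stay near $U$.* By (7), we always have $\epsilon_t^2\le e^{-\delta\lambda^2/2}=s^{v\ell}$. Fix $\eta>0$ with $1+\beta+\eta<\min\{\ell+2k,3\}$. We show by induction that $\epsilon_t^2\le s^{1+\beta+\eta}$ for all $t\le T$, when $s$ is small.

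If this holds before task $t$, then $D_t^2\le s+s^{v\ell}$. Apply Lemmas 7 and 10, treating all of $g$ as the $\bar\lambda$-Lipschitz part. This gives
$$\|W_t-U\|^2+\gamma_t^2\le C(sL+D_t^2).$$
So $h_t\to h_\perp$ and $\sigma_t\to\sigma_\star$, at a rate independent of $t$. Now (18) gives $\epsilon_t^2\le s^{\ell+2k-o(1)}+s^{3-o(1)}$, which closes the induction.

Consequently $D_T^2=o(s)$. Uniformly in $1\le t\le T$, we have $p_t=o(\sqrt s)$ and $\|W_t-U\|^2=O(sL)$. Then (16) yields
$$u_t:=\nu(r-a_t)=\kappa\langle\hat U,U-W_t\rangle+o(\sqrt{sL}).\tag{19}$$

*Step 2: the critical level.* Fix $\xi$ near $\xi_c$ and put $\chi=(\sqrt{2\ell}-\sqrt\xi)^2/2$. Gaussian tail bounds in (18) give, uniformly in $t$,
$$\mathbb E(I_t)_+\le s^{k+\chi-o(1)}+o(1/T),\qquad\mathbb P(I_t\ge s^k)\ge s^{\chi+o(1)},\qquad\mathbb E(I_t)_-=o(1/T).$$
The first bound uses $\sqrt\xi<\sqrt6-\sqrt{2\beta}$. The last uses $k+\ell>\beta$, which follows from $\sqrt{\xi_c}>0$.

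If $\xi<\xi_c$, then $k+\chi>\beta$, so $\xi$ is slow. If $\xi>\xi_c$, then $k+\chi<\beta$. In that case fix an integer $J\ge3$. The $I_t$ are independent. By Chebyshev's inequality for the number of tasks with $I_t\ge s^k$, the sum of $(I_t)_+$ over a block of $\lfloor T/J\rfloor$ tasks exceeds $L$ with probability $1-o(1)$.

*Step 3: reaching a level $\xi>\xi_c$.* Let $t_j=\lceil jT/J\rceil$ for $1\le j\le J$. Suppose that $u_t\le\bar u$ for all $t\ge t_j$, where $0\le\bar u=O(\sqrt{sL})$. By (19), such a bound holds for $j=1$.

Condition on $W^\star>0$. Set $B=U-\bar u\hat U-b_\star x$ and $M_t=(B-W_t)_+$. For $t>t_j$, we have $Y_t-B\ge b_\star x+b_tZ_t$, so (11) gives
$$M_t\le\Big(M_{t_j}-\sum_{t_j<i\le t}(I_i)_+\Big)_++\sum_{t_j<i\le t}(I_i)_-.$$
By Step 1, $M_{t_j}$ has conditional mean $O(\sqrt L)$. By Step 2, $M_t\to0$ in conditional probability, uniformly in $t\ge t_{j+1}$.

Equation (1) also gives $|Y_t-W_t|\le\bar\lambda/h_t$, and so $M_t\le C(\sqrt L+|Z_t|)$. The conditional mean of $M_t^2$ is therefore $o(L)$. By symmetry, for $t\ge t_{j+1}$,
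$$S(U-W_t)\le\bar u|\hat U|+b_\star x|S|+o_2.\tag{20}$$
By (19), from $t_{j+1}$ onward we may replace $\bar u$ by $\kappa(\bar u+b_\star xq)+o(\sqrt{sL})$.

Iterate this contraction over the blocks, and apply (20) in the last one. By (15),
$$S(U-W_T)\le x\sigma_\star\,S\cdot H^{-1}S+O(\kappa^J)\sqrt{sL}\,|\hat U|+o_2.$$
Let $s\to0$, then $J\to\infty$, and then $\xi\downarrow\xi_c$. Lemma 13 supplies the opposite inequality as $\xi\uparrow\xi_c$. The null coordinates contribute norm $o(\sqrt s)$. This proves the formula for $U-W_T$, and the risk follows from (15). ∎

**Proof of the upper bounds in Theorem 3.** Taking $k=0$ and $\ell\downarrow1+\beta$ gives L1 penalties with $\xi_c\to\Gamma_1(\beta)$. For $\beta>1/3$, take $k=(3\beta-1)/2$ and $\ell\downarrow2(1-\beta)$, which gives $\xi_c\to1-\beta$. Both choices satisfy the hypotheses of Lemma 14, since
$$0<\sqrt{1-\beta}\le\sqrt{\Gamma_1(\beta)}<\sqrt6-\sqrt{2\beta}.\qquad∎$$

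## E Proof of Theorem 4

Let $x=(\log T)^{-1/2}$, and suppose that $\mathcal R_T\le\eta sx^2$ for a small constant $\eta$. Throughout, $T$ is large in terms of $s$ and $\eta$.

Put $\tau_t=\lambda/h_t$ and $z_t=\lambda/\sigma_t$. For L1, $N_t$ is the projection of $N_{t-1}$ onto $[b_tZ_t-\tau_t,\,b_tZ_t+\tau_t]$. Define
$$P_t=\mathbb P(N_t\ge x),\qquad\alpha_t^\pm=\mathbb P(b_tZ>\tau_t\pm x),\qquad\alpha_t=\alpha_t^++\alpha_t^-\le1.$$
The projection rule gives the exact recursion
$$P_t=(1-\alpha_t^-)P_{t-1}+\alpha_t^+(1-P_{t-1})=(1-\alpha_t)P_{t-1}+\alpha_t^+.$$

We claim that $\alpha_t^-\le C\alpha_t^++T^{-2}$. If $z_t-x/b_t\ge2\sqrt{\log T}$, this follows from (7). Otherwise it follows from $x/b_t\le\sqrt{\delta/\log T}$, because the Gaussian hazard rate at $y$ is at most $1+y_+$.

Thus $\alpha_t^+\ge c\alpha_t-T^{-2}$. Unrolling the recursion gives
$$P_T\ge c\Big(1-\prod_{t\le T}(1-\alpha_t)\Big)-\frac1T.$$
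On the other hand, (5) and Markov's inequality give $P_T\le C\eta s$. Hence
$$\sum_{t\le T}\alpha_t\le C\eta s.\tag{21}$$

By (7), $\epsilon_t^2\le2\alpha_t\min\{1,2/z_t^2\}$. So $D_T^2\le C\eta s$, and Lemma 7 applies. By (21), some task has $\mathbb P(Z>z_t)\le1/T$. Since $\sigma_t\ge c$, this forces $\lambda^2\ge c\log T$. Using $z_t\ge\sqrt\delta\lambda$ and Chebyshev's inequality, we now obtain
$$D_T^2\le C\eta sx^2,\qquad p_t=\mathbb P(|Y_t-W_{t-1}|>\tau_t)\le\frac C{\lambda^2}\le Cx^2.$$
By (9), for small $\eta$ and large $T$,
$$\bar a_T-r\le Cx\sqrt{\eta s}+Cx^2\le\frac{x\sqrt s}{4\nu}.$$

Finally, $\psi_t(x+b_tZ_t)>0$ has probability $\alpha_t^-$. By (21), with probability at least $\frac12$ this happens at no task. Both conditions in (12) therefore hold, and Lemma 9 gives $\mathcal R_T\ge csx^2$. This is a contradiction once $\eta<c$. ∎
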